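# Shuffling-Aware Optimization Beyond the Gaussian Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a general smooth statistic in the single-message shuffle model. Takagi and Liew recently showed that, at high privacy, the best unbiased protocol for the vector mean has the error of the central Gaussian mechanism. We show that this Gaussian limit can fail for nonlinear statistics, and we determine the true limit. For every continuously differentiable statistic on a finite domain, we find the exact asymptotic minimax mean squared error over all randomizers and analyzers. Optimal protocols let the data control the noise level. They can strictly beat every mechanism that adds Gaussian noise to a sum of per-user features. For the collision probability, the optimal gain tends to $3/2$ as the domain grows. For statistics of degree $r$ on $k$ symbols, the largest possible gain is $\Theta(\min\{r^2,k\})$.

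## 1 Introduction

The accuracy available under differential privacy (DP) depends on who is trusted. A central curator sees the raw data and adds little noise. Under local DP (LDP) nobody is trusted, and the noise is much larger. The shuffle model [3, 4, 5] lies between them: users randomize their own records, and a shuffler hides who sent which report. We consider its simplest form, in which each user sends one message.

Takagi and Liew [1] asked which randomizer is best when privacy is measured after shuffling. For unbiased mean estimation on the unit ball, they proved that the optimal error approaches that of the central Gaussian mechanism at high privacy. They also showed that PrivUnit, which is optimal under LDP, loses a factor $\pi/2$. They left open whether biased protocols can beat the Gaussian mechanism, and what happens for other tasks.

Their result suggests a general recipe: choose features for the task, then use the shuffler to imitate Gaussian noise on the sum of those features. The privacy blanket [3] points the same way, since it attributes privacy to noise that does not depend on the data.

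We show that this recipe can be far from optimal. A user is hidden by the reports of the other users, and those reports depend on their data. A randomizer can therefore arrange for the population to lower the noise on exactly the measurement that matters for the present dataset. This happens in one round, before anyone has seen a message.

Our main theorem identifies the resulting limit and gives the exact minimax constant for every smooth statistic. For linear statistics it is the Gaussian constant, even when bias is allowed. For the variance and the collision probability it is strictly smaller, except on the smallest domains. In general the gain can grow quadratically with the degree of the statistic, until it is of the order of the domain size.

### 1.1 Related Work and Contributions

**Lower bounds.** Single-message lower bounds for summation appear in [3, 6]. The closest result is the sharp bound of [1], which treats the mean, unbiased analyzers, and a regular randomizer that does not depend on $n$. Shvets studies binary counting with general channels when boundedly many reports are wrong [7], and frequency estimation under a local Rényi constraint [8]. Like [8, 9], we use the van Trees inequality [10]. Steinberger [11] develops an efficiency theory for LDP based on Fisher information.

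**Upper bounds.** The shuffle indices were introduced in [2]. There and in [1], the lower index certifies privacy and the upper index limits it. Our protocols need the upper index to be sufficient, which we prove for bounded likelihood ratios. For binary inputs and a fixed randomizer, Shvets [12] identifies a Fisher constant that governs privacy and is convex in the composition of the dataset. The likelihood ratio formula behind our converse is standard [12, 13]. Optimized Gaussian mechanisms for linear queries are studied in [14, 15].

**Nonlinear statistics.** Pairwise statistics and the collision probability have been studied under LDP [16, 17, 18]. Ghazi et al. [17] bound the non-interactive error by factorization norms and show that interaction helps. Balcer and Cheu [19] exploit data-dependent error in a multi-message histogram protocol. Our collision randomizer is a softened version of Esponda's negative survey [20].

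**Contributions.**

- We determine the exact high privacy minimax risk of every smooth statistic, with no unbiasedness or regularity condition on the protocol (Theorem 3.3).
- We show that additive Gaussian mechanisms and blanket-calibrated protocols have the same optimum. In degree $r$, the largest factor by which shuffling improves on it is $\Theta(\min\{r^2,k\})$ (Theorem 3.9).
- We solve the design problem for the collision probability up to a factor $1-1/k$ (Theorem 4.2). We also characterize the nondegenerate quadratic statistics for which shuffling strictly wins (Theorem 4.4).

## 2 Preliminaries

### 2.1 Notations

The domain $\mathcal X$ is finite, of size $k\ge2$. Let $\mathcal P$ be the simplex of distributions on $\mathcal X$, with vertices $e_x$ and center $u$. Its tangent space is $\mathbb H=\{h\in\mathbb R^{\mathcal X}:\sum_xh_x=0\}$. For $0<\tau<1/k$, put $p^\tau=(1-k\tau)p+\tau\mathbf 1$.

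For a symmetric operator $K$ on $\mathbb H$, write $K[h]=\langle h,Kh\rangle$. A vector that acts as a linear form on $\mathbb H$ is identified with its projection onto $\mathbb H$.

A *statistic* is a $C^1$ map $T:\mathcal P\to\mathbb R^d$, evaluated at the empirical distribution of the dataset. Its derivative at $p$ is $T'_p:\mathbb H\to\mathbb R^d$. For $K\succ0$ define
$$\mathsf V(p,K)=\operatorname{tr}\big(T'_pK^{-1}T_p'^{\top}\big).$$
This is decreasing and convex in $K$. When $d=1$, it is the least $V$ such that $(T'_ph)^2\le V\,K[h]$ for all $h\in\mathbb H$. The domain and the statistic stay fixed as $n\to\infty$.

### 2.2 Single-message Shuffling

A local randomizer $\mathcal R$ assigns to each $x$ a law $\mathcal R_x$ on an arbitrary measurable space. The users apply it independently, and the shuffler $\mathcal S$ permutes their messages uniformly. A possibly randomized analyzer $\mathcal A$ then outputs an estimate. Both $\mathcal R$ and $\mathcal A$ may depend on $n$. For $a\in\mathbb R^{\mathcal X}$ we write $\mathcal R_a=\sum_xa_x\mathcal R_x$.

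### 2.3 Differential Privacy (DP)

Fix a connected graph on $\mathcal X$, with edges written $x\simeq y$. Two datasets are neighbors if they differ in one record and the two values are adjacent. The complete graph gives *replace-one* adjacency. A star centered at a symbol $\perp\in\mathcal X$ gives *zero-out* adjacency.

A mechanism is $(\varepsilon,\delta)$-DP if its output laws $P,P'$ on any two neighbors satisfy $P'(S)\le e^\varepsilon P(S)+\delta$ for every event $S$.

### 2.4 Shuffle Index

In this setting the indices of [2] are
$$\chi_{\rm up}^{-2}=\max_{x\simeq y}\max_z\int\frac{(\mathcal R_x-\mathcal R_y)^2}{\mathcal R_z},\qquad \chi_{\rm lo}^{-2}=\max_{x\simeq y}\int\frac{(\mathcal R_x-\mathcal R_y)^2}{\min_z\mathcal R_z}.$$
The measure $\min_z\mathcal R_z$ is the privacy blanket. We also use the Fisher information and a compact convex set of quadratic forms:
$$\mathcal I_{\mathcal R}(p)[h]=\int\frac{\mathcal R_h^2}{\mathcal R_p},\qquad \mathcal E=\{K\succeq0:\ K[e_x-e_y]\le1\text{ for all }x\simeq y\}.$$

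## 3 Shuffle-Index-Based Optimization for Smooth Statistics

We first state the limit theorem and the lemmas behind it. We then compare the optimum with existing mechanisms. All proofs are in Appendix A.

### 3.1 Main Result

**Definition 3.1 (High privacy regime).** For sequences $\varepsilon=\varepsilon_n$ and $\delta=\delta_n$, put
$$L=\log(\varepsilon/\delta),\qquad \sigma^2=\frac{2L}{n\varepsilon^2}.$$
The sequence is in the *high privacy regime* if $L\to\infty$, $\sigma\to\infty$ and $\sigma^2\varepsilon\to0$.

An example is $\varepsilon=n^{-a}$ and $\delta=n^{-2}$ with $1/2\le a<1$. We assume this regime except in Proposition 6.1. It implies $\varepsilon\to0$, $\sigma^2/n\to0$ and $\log(1/\delta)=o(n)$. The Gaussian mechanism for an average with sensitivity $1/n$ needs variance $(1+o(1))\sigma^2/n$.

In [1], one takes $n\to\infty$ at fixed $\sigma$ and then $\sigma\to\infty$. Our proofs apply along subsequences, so a diagonal argument gives the same constants in that iterated limit.

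**Problem formulation.** Let $p$ be the empirical distribution of $x_{1:n}$, and set
$$\mathsf{Err}_n(\mathcal R,\mathcal A)=\max_{x_{1:n}}\mathbb E\big\|\mathcal A(\mathcal S\circ\mathcal R^n(x_{1:n}))-T(p)\big\|_2^2 .$$
Let $\mathsf{Err}^\star_n$ be its infimum over all pairs for which $\mathcal S\circ\mathcal R^n$ is $(\varepsilon,\delta)$-DP.

**Definition 3.2 (Intensity matrix).** An *intensity matrix* $\nu=(\nu_x(j))$ has rows indexed by $\mathcal X$, finitely many columns, and positive entries. Write $\nu_a=\sum_xa_x\nu_x$. Its *information field* is
$$K_\nu(p)[h]=\sum_j\frac{\nu_h(j)^2}{\nu_p(j)} .$$
We call $\nu$ *admissible* if $h\mapsto\nu_h$ is injective on $\mathbb H$ and $K_\nu(e_z)\in\mathcal E$ for every $z$.

The rows need not sum to one. The form $K_\nu(p)$ is the Fisher information of independent Poisson counts with means $\nu_p(j)$.

**Theorem 3.3 (High privacy limit of shuffling).** For every statistic $T$,
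$$\lim_{n\to\infty}\frac n{\sigma^2}\,\mathsf{Err}^\star_n=\mathsf V_{\rm sh}:=\inf_{\nu\ \rm admissible}\ \max_{p\in\mathcal P}\ \mathsf V\big(p,K_\nu(p)\big).$$

We will use three elementary facts about this program.

- **(F1)** We have $K_{c\nu}=cK_\nu$, and concatenating columns gives $K_{\nu\oplus\nu'}=K_\nu+K_{\nu'}$. Thus admissible fields form a convex set. The map $(p,h)\mapsto K_\nu(p)[h]$ is jointly convex, so an admissible field takes all its values in $\mathcal E$.
- **(F2)** The square matrix $\nu^0_x(j)=2+2\cdot\mathbf 1\{j=x\}$ satisfies $\mathrm{Id}\preceq K_{\nu^0}(p)\in4\mathcal E$ for all $p$.
- **(F3)** Every constant field $0\prec K\in\mathcal E$ is a uniform limit of admissible fields. Write $K[h]=\|\sum_xh_x\phi(x)\|^2$ and take $\nu_x(j)=t^{-2}+t^{-1}\phi_j(x)$. Then rescale by a factor $1-O(t)$ and let $t\to0$.

The theorem extends to smooth functions of a mean on continuous domains.

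**Corollary 3.4.** Let $\mathcal X\subset\mathbb R^m$ be compact, and let $T=F(\frac1n\sum_ix_i)$ with $F\in C^1(\mathbb R^m,\mathbb R^d)$. Use replace-one adjacency, or zero-out adjacency with $\perp$ in the relative interior of $\operatorname{conv}\mathcal X$. Then
$$\frac n{\sigma^2}\mathsf{Err}^\star_n\to\sup_S\mathsf V_{\rm sh}(T|_S),$$
where $S$ ranges over finite subsets of $\mathcal X$, containing $\perp$ in the zero-out case. For the mean on the unit ball of $\mathbb R^d$ with $\perp=0$, the limit is $d$.

In particular, bias does not improve the leading constant found in [1].

### 3.2 Reduction to Intensity Design

**Lower bound.** Privacy constrains the Fisher information at every interior point. At such points all likelihood ratios are bounded, so no regularity condition is needed.

**Lemma 3.5.** Fix $\tau,\eta>0$. For all large $n$, every $\mathcal R$ whose shuffle is $(\varepsilon,\delta)$-DP satisfies $\sigma^2\mathcal I_{\mathcal R}(p)\in(1+\eta)\mathcal E$ whenever $\min_xp_x\ge\tau$.

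The Fisher information in turn limits accuracy.

**Lemma 3.6.** For every $\eta>0$ there is $\tau\in(0,1/k)$ such that, for all large $n$, all pairs $(\mathcal R,\mathcal A)$, private or not, and all $p\in\mathcal P$,
$$\frac n{\sigma^2}\mathsf{Err}_n(\mathcal R,\mathcal A)\ge\mathsf V\big(p,\ \sigma^2\mathcal I_{\mathcal R}(p^\tau)+\eta\,\mathrm{Id}\big)-\eta .$$

**Upper bound.** We need a privacy guarantee on all datasets that does not pass through the blanket.

**Lemma 3.7.** Fix $M\ge1$ and $\eta>0$. For all large $n$, the following holds. If $\mathcal R$ has finite output, $0<\mathcal R_x\le M\mathcal R_z$ for all $x,z$, and $\chi_{\rm up}^2\ge(1+\eta)\sigma^2$, then $\mathcal S\circ\mathcal R^n$ is $(\varepsilon,\delta)$-DP.

Section 4 gives the randomizer to which this lemma is applied.

### 3.3 Suboptimality of Existing Mechanisms in Degree $r>1$

We compare with three classes, each followed by an arbitrary analyzer.

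- **Additive Gaussian mechanisms** release $\frac1n\sum_i\phi(x_i)+\frac\sigma{\sqrt n}Z$, where $Z$ is standard Gaussian. The feature map $\phi$ is arbitrary and may depend on $n$. This class covers factorization mechanisms and one round of secure aggregation with fixed Gaussian noise.
- **Blanket-calibrated protocols** shuffle a randomizer with $\chi_{\rm lo}\ge\sigma$, as in [1].
- **LDP-calibrated protocols** shuffle a randomizer with $\mathcal R_x\le e^{1/\sigma}\mathcal R_y$ for $x\simeq y$. No amplification bound that uses only the local parameter can allow more than $(1+o(1))/\sigma$. This follows from Lemma 3.5 applied to binary randomized response.

Let $\mathcal C\subseteq\mathcal E$ be the convex hull of the forms $h\mapsto\langle f,h\rangle^2$ with $|f(x)-f(y)|\le1$ for $x\simeq y$. Averaging over $f\in\{0,1\}^{\mathcal X}$ shows that $\mathrm{Id}/4\in\mathcal C$. With infima over positive definite $K$, define
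$$\mathsf V_{\rm G}=\inf_{K\in\mathcal E}\max_p\mathsf V(p,K),\qquad \mathsf V_{\rm loc}=\inf_{K\in\mathcal C}\max_p\mathsf V(p,K),\qquad \mathsf V_{\rm cur}=\sup_p\inf_{K\in\mathcal E}\mathsf V(p,K).$$

For scalar $T$ we have $\mathsf V_{\rm cur}=\max_p\max_{x\simeq y}(T'_p(e_x-e_y))^2$. This is the normalized error of a trusted curator who computes $T$ itself and adds Gaussian noise.

**Proposition 3.8.** Over $(\varepsilon,\delta)$-DP members of the three classes, the minimax risk multiplied by $n/\sigma^2$ tends to $\mathsf V_{\rm G}$, $\mathsf V_{\rm G}$ and $\mathsf V_{\rm loc}$, respectively. Moreover,
$$\mathsf V_{\rm cur}\le\mathsf V_{\rm sh}\le\mathsf V_{\rm G}\le\mathsf V_{\rm loc}.$$

Existing methods thus realize only constant fields. The cost of this restriction is governed by the degree of $T$.

**Theorem 3.9 (Degree law).** If $T$ is a polynomial of degree at most $r\ge1$, then
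$$\mathsf V_{\rm G}\le\min\{(2r-1)^2,\ k-1\}\ \mathsf V_{\rm sh}.$$
Conversely, there is a universal $c>0$ with the following property. Under replace-one or zero-out adjacency, for all $k\ge2$ and $r\ge1$, some scalar polynomial of degree at most $r$ satisfies
$$\mathsf V_{\rm G}\ge c\min\{r^2,k\}\ \mathsf V_{\rm sh}>0 .$$

This also covers U-statistics of order $r$, which differ from polynomials of degree $r$ by $O(1/n)$. At $r=1$, it extends the Gaussian correspondence to every linear workload.

The factor found for PrivUnit in [1] also has a general explanation. It is the constant of the little Grothendieck inequality [21].

**Proposition 3.10.** Under zero-out adjacency, $\mathsf V_{\rm loc}\le\frac\pi2\mathsf V_{\rm G}$ for every statistic. The constant is optimal, already for linear statistics.

## 4 Intensity Mechanism

### 4.1 Mechanism

> **Algorithm 1 (Intensity mechanism).**
> **Parameters:** an admissible $\nu$, and $s^2=(1+\eta)\sigma^2$ for a fixed $\eta>0$.
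> **Input:** $x\in\mathcal X$.
> **Output:** column index $j$ with probability $\nu_x(j)/s^2$, and a null symbol with the remaining probability.

These are valid probabilities for large $n$. If $N_j$ counts the messages equal to $j$, then $s^2N/n$ is an unbiased estimate of $\nu_p$.

**Estimator.** We use a classical one-step estimator, in a form that also covers the other mechanisms. Suppose the analyzer holds $\widehat a=a_p+\xi$, where $p\mapsto a_p$ is affine with injective linear part $B$. Let $D_p\succ0$ be continuous in $p$, and put
$$K_p=B^\top D_p^{-1}B,\qquad W_p=T'_pK_p^{-1}B^\top D_p^{-1}.$$
Let $\widetilde p$ minimize $\|\widehat a-a_q\|$ over $q\in\mathcal P$, and output
$$\widehat T=T(\widetilde p)+W_{\widetilde p}\,(\widehat a-a_{\widetilde p}).$$

**Lemma 4.1.** Suppose that $\mathbb E\xi=0$, $\operatorname{Cov}\xi\preceq\rho D_p$ and $\mathbb E\|\xi\|^4=O(\rho^2)$ uniformly over datasets, with $\rho\to0$. Then, uniformly over datasets,
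$$\mathbb E\|\widehat T-T(p)\|^2\le\rho\,\big(\mathsf V(p,K_p)+o(1)\big).$$

### 4.2 Analysis and Parameter Optimization

For the rest of Section 4, we use replace-one adjacency. Consider the collision probability $T(p)=\sum_xp_x^2$, and take
$$\nu_x(j)=\begin{cases}3/16,&j=x,\\ 9/16,&j\in\mathcal X\setminus\{x\}.\end{cases}\tag{1}$$
A user reports their own symbol one third as often as any other symbol. Frequent symbols then have small counts, and hence little noise. These are the symbols to which $T$ is most sensitive.

**Theorem 4.2 (Collision probability).** With $\kappa=1-1/k$,
$$\mathsf V_{\rm cur}=4,\qquad \tfrac{16}3\kappa\le\mathsf V_{\rm sh}\le\tfrac{16}3,\qquad \mathsf V_{\rm G}=8\kappa,\qquad 16\kappa^2\le\mathsf V_{\rm loc}\le16\kappa .$$
The matrix (1) achieves the upper bound $16/3$.

### 4.3 The High-Contrast Case

Lowering the diagonal entries much further lets a dominant symbol $z$ select any query $g_z$ to be answered at full accuracy.

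**Lemma 4.3.** For each $z$, let $g_z\in\mathbb R^{\mathcal X}$ and $S_z=\max g_z-\min g_z$. For every $\eta>0$, there are an admissible $\nu$ and $\beta\in(0,1/2)$ such that
$$\langle g_z,h\rangle^2\le(1+\eta)\,S_z^2\,K_\nu(p)[h]$$
for all $z$, all $h\in\mathbb H$, and all $p$ with $p_z\ge1-\beta$.

This leads to improvements in the worst case over all datasets.

**Theorem 4.4.**

1. Let $T$ be a scalar quadratic whose derivatives $T'_{e_z}$ at the $k$ vertices are distinct. Then $\mathsf V_{\rm sh}<\mathsf V_{\rm G}$ if and only if $\mathsf V_{\rm cur}<\mathsf V_{\rm G}$. Both inequalities hold for the variance on any finite set of at least three real numbers.
2. Every scalar statistic has $\mathsf V_{\rm G}\le\frac k2\mathsf V_{\rm cur}$. If $k$ is a power of two and $\eta>0$, some scalar statistic has $1\le\mathsf V_{\rm cur}\le\mathsf V_{\rm sh}\le1+\eta$ and $\mathsf V_{\rm G}\ge k/2$.

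## 5 Numerical Evaluation

The table evaluates the formulas of Theorem 4.2; it is not a simulation. Each entry is a limiting worst-case error in units of $\sigma^2/n$, with intervals rounded outward.

| $k$ | Curator | Optimal shuffle | Additive Gaussian or blanket | LDP-calibrated |
|---|---|---|---|---|
| 4 | 4 | [4, 5.34] | 6 | [9, 12] |
| 10 | 4 | [4.8, 5.34] | 7.2 | [12.96, 14.4] |
| 100 | 4 | [5.28, 5.34] | 7.92 | [15.68, 15.84] |
| $\to\infty$ | 4 | 16/3 | 8 | 16 |

On large domains, shuffling removes two thirds of the gap between the best additive Gaussian mechanism and the curator.

## 6 Discussion

**On the scope of the comparison.** The improvement is over Gaussian noise added to a sum of per-user features. It is not an improvement over a curator who evaluates $T$ directly, since $\mathsf V_{\rm sh}\ge\mathsf V_{\rm cur}$. We make no comparison with non-Gaussian central noise. As in [1], all users share one randomizer.

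**On moderate privacy.** The condition $\sigma\to\infty$ lets the intensities fit into one message. If users may send many messages, or securely add integer vectors, the same fields are available at every fixed privacy level.

**Proposition 6.1.** Fix $\varepsilon,\eta>0$, $\delta\in(0,1)$ and an admissible $\nu$. Let $\mu$ be the largest sensitivity for which standard Gaussian noise is $(\varepsilon,\delta)$-DP, and put $s^2=(1+\eta)/(n\mu^2)$. Let user $i$ contribute independent $\mathrm{Poisson}(\nu_{x_i}(j)/s^2)$ counts. For large $n$, the vector of totals is $(\varepsilon,\delta)$-DP. It yields an estimate with mean squared error at most
$$\frac{(1+\eta)\,\mathsf V(p,K_\nu(p))+o(1)}{(n\mu)^2}.$$

We do not claim optimality in this larger model.

## 7 Conclusion

At high privacy, optimal single-message shuffling is described by Poisson information fields, with Gaussian mechanisms arising as the constant fields. Constant fields suffice for linear statistics. In degree $r$ they can lose a factor of order $\min\{r^2,k\}$, and no more. Convergence rates in Theorem 3.3, and domains that grow with $n$, remain open.

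## A Missing Proofs

### A.1 Lemma 3.5

We use Kolmogorov's lower exponential bound [22, Theorem 5.2.2]. For every $\gamma>0$ there are $t_0,c_0>0$ with the following property. Let $S$ be a sum of independent centered variables, each bounded by $b$ in absolute value, and let $\operatorname{Var}S=v^2$. If $t\ge t_0$ and $tb/v\le c_0$, then
$$\Pr(S>tv)\ge e^{-(1+\gamma)t^2/2}.$$

Let $w_x=d\mathcal R_x/d\mathcal R_p\in[0,1/\tau]$. Give user 1 the input $x$, and draw the other inputs independently from $p$. The shuffled output has density $\frac1n\sum_iw_x(Y_i)$ with respect to $\mathcal R_p^{\otimes n}$. Privacy is preserved by averaging over the other inputs. Hence, for $x\simeq y$,
$$\delta\ge\mathbb E\Big[\frac1n\sum_iW(Y_i)\Big]_+,\qquad W=w_x-e^\varepsilon w_y,\qquad Y_i\overset{\rm iid}\sim\mathcal R_p .$$
Here $\mathbb EW=1-e^\varepsilon$, and $|W-\mathbb EW|\le b:=6/\tau$ for large $n$.

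Write $1+\eta=(1+\theta)^4$, and suppose that $\sigma^2\mathcal I_{\mathcal R}(p)[e_x-e_y]>1+\eta$. Since $\varepsilon\sigma\to0$, for large $n$ the standard deviation of $W$ is at least
$$\frac{(1+\theta)^2}\sigma-\frac{e^\varepsilon-1}\tau\ge\frac{(1+\theta)^{3/2}}\sigma .$$

Take $\gamma=\theta/2$ and $t=\sqrt{2L/(1+\theta)}\to\infty$. Since $\sqrt{2L}=\sigma\varepsilon\sqrt n$, we have $tb/v\le b\sigma^2\varepsilon\to0$ and $tv/n\ge(1+\theta)\varepsilon$. On the event in Kolmogorov's bound, the average of the $W(Y_i)$ is at least $1-e^\varepsilon+(1+\theta)\varepsilon\ge\theta\varepsilon/2$. Therefore
$$\delta\ge\frac{\theta\varepsilon}2\exp\Big(-\frac{1+\theta/2}{1+\theta}L\Big).$$
For large $n$ this contradicts $\delta=\varepsilon e^{-L}$. None of the thresholds depends on $\mathcal R$ or $p$. ∎

### A.2 Lemma 3.6

We may assume that the risk is finite. Let $\rho=(\sigma^2/n)^{1/4}\to0$. Draw $q=p^\tau+h$, where $h\in\mathbb H$ has density proportional to $(1-\|h\|^2/\rho^2)_+^2$. This prior has Fisher information $c_k\rho^{-2}\mathrm{Id}$ for a finite $c_k$. Draw the inputs independently from $q$, so that the shuffled messages have law $\mathcal R_q^{\otimes n}$.

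Let $\widehat T$ be the output. Let $S$ be the gradient in $q$ of the log joint density of $q$ and the messages. Integration by parts in $q$ gives
$$\mathbb E[(\widehat T-T(q))S^\top]=\mathbb ET'_q=:G.$$
The message scores are bounded, and are independent and centered given $q$. Thus
$$J:=\mathbb E[SS^\top]=n\,\mathbb E\,\mathcal I_{\mathcal R}(q)+c_k\rho^{-2}\mathrm{Id}.$$
Expanding $\mathbb E\|\widehat T-T(q)-GJ^{-1}S\|^2\ge0$ yields the van Trees bound
$$\mathbb E\|\widehat T-T(q)\|^2\ge\operatorname{tr}(GJ^{-1}G^\top).$$

Coordinatewise, $q\ge(1-\rho/\tau)p^\tau$. Hence, for large $n$,
$$\frac{\sigma^2}nJ\preceq(1-\rho/\tau)^{-1}K,\qquad K:=\sigma^2\mathcal I_{\mathcal R}(p^\tau)+\eta\,\mathrm{Id}.$$
We have $\|K^{-1}\|\le1/\eta$ and $\|q-p\|\le2k\tau+\rho$. Also, $T'$ is bounded and uniformly continuous. So we can choose $\tau$, depending only on $T$ and $\eta$, such that for large $n$,
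$$\frac n{\sigma^2}\mathbb E\|\widehat T-T(q)\|^2\ge\mathsf V(p,K)-\eta/2 .$$

The empirical distribution $\widehat q$ of the inputs satisfies $\mathbb E\|T(\widehat q)-T(q)\|^2=O(1/n)$. By the triangle inequality in $L^2$, the left side of the last display is at most
$$\Big(\sqrt{n\,\mathsf{Err}_n/\sigma^2}+O(1/\sigma)\Big)^2.$$
Since $\mathsf V(p,K)=O(1/\eta)$ uniformly and $\sigma\to\infty$, the lemma follows. ∎

### A.3 Lemma 3.7

**Step 1: An exchange identity.** Suppose the neighbors differ at user 1. Let $P_i=\mathcal R_{x_i}$ and $v=\mathcal R_{x_1'}-P_1$. With independent $Y_i\sim P_i$, define
$$\ell_i=\frac{v(Y_i)}{P_i(Y_i)},\qquad b_i=1-\frac{P_1(Y_i)}{P_i(Y_i)}.$$
These variables are centered and bounded by $M$. We have $\|\ell_i\|_{L^2}\le1/\chi_{\rm up}$. The triangle inequality along a path from $x_1$ to $x_i$ gives $\|b_i\|_{L^2}\le k/\chi_{\rm up}$.

Fix an event, and let $F(y_{1:n})\in[0,1]$ be the probability that $\mathcal S(y_{1:n})$ lies in it. Then $F$ is symmetric. The probabilities of the event under the two datasets are $\mathbb EF$ and $\mathbb EF+\mathbb E[F\ell_1]$. For $i\ne1$,
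$$\ell_1-\ell_i-b_i\ell_1=\frac{v(Y_1)P_1(Y_i)-v(Y_i)P_1(Y_1)}{P_1(Y_1)P_i(Y_i)}.$$
The denominator is the density of $(Y_1,Y_i)$, and the numerator is antisymmetric. So for every function $G$ of the remaining coordinates,
$$\mathbb E[FG\ell_1]=\mathbb E[FG(\ell_i+b_i\ell_1)].\tag{2}$$

Choose $\theta\in(0,1/4)$ with $(1+\theta)^2<(1-2\theta)(1+\eta)$. Split the other users into two groups. The second has size $\lceil\theta n\rceil$, and the first has size $m\ge(1-2\theta)n$. Let $A_j$ and $B_j$ be the averages of $\ell_i$ and $b_i$ over group $j$.

Average (2) over the first group with $G=1$, and then over the second with $G=B_1$. This gives
$$\mathbb E[F\ell_1]=\mathbb E[FU],\qquad U=A_1+CB_1,\qquad C=A_2+B_2\ell_1 .$$
Since $e^\varepsilon-1\ge\varepsilon$, it suffices to prove $\mathbb E(U-\varepsilon)_+\le\delta$.

**Step 2: Concentration.** Hoeffding's inequality for $A_2$ and $B_2$ gives $\Pr(|C|>\theta/k)\le4e^{-cn}$, with $c=c(\theta,k,M)>0$. Since $U$ is bounded and $\log(1/\delta)=o(n)$, this event contributes $o(\delta)$.

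Now condition on a value $|C|\le\theta/k$; note that $C$ is independent of the first group. Then $U$ is an average of $m$ independent centered variables. Each is bounded by $2M$ and has variance at most $(1+\theta)^2/((1+\eta)\sigma^2)$.

Take $\lambda=n\sigma^2\varepsilon$. Then $\lambda\varepsilon=2L$, $\lambda^2/(2n\sigma^2)=L$ and $\lambda/m\to0$. For large $n$,
$$\log\mathbb E[e^{\lambda U}\mid C]\le e^{2M\lambda/m}\,\frac{\lambda^2(1+\theta)^2}{2m(1+\eta)\sigma^2}\le L .$$
Using $y_+\le e^{\lambda y}/\lambda$, we obtain
$$\mathbb E[(U-\varepsilon)_+\mid C]\le\frac{\varepsilon e^{-L}}{2L}=\frac{\delta}{2L}.$$
The two contributions sum to at most $\delta$ for large $n$. ∎

### A.4 Lemma 4.1

Projection onto a convex set is nonexpansive and $B$ is injective, so $\|\widetilde p-p\|=O(\|\xi\|)$. Since $W_qB=T'_q$,
$$\widehat T-T(p)=W_p\xi+(W_{\widetilde p}-W_p)\xi+\big[T(\widetilde p)+T'_{\widetilde p}(p-\widetilde p)-T(p)\big].$$
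By uniform continuity, the last two terms have total norm at most $\|\xi\|\,\omega(\|\xi\|)$, where $\omega$ is bounded and tends to $0$ at $0$. Cauchy–Schwarz and the fourth moment bound show that their second moment is $o(\rho)$. Finally,
$$\mathbb E\|W_p\xi\|^2\le\rho\operatorname{tr}(W_pD_pW_p^\top)=\rho\,\mathsf V(p,K_p).\qquad∎$$

### A.5 Theorem 3.3

**Upper bound.** Run Algorithm 1. Its likelihood ratios are bounded independently of $n$. The non-null symbols contribute at most $s^{-2}$ to $\chi_{\rm up}^{-2}$, and the null symbol contributes $O(s^{-4})$. Lemma 3.7, applied with $\eta/2$, gives privacy.

Apply Lemma 4.1 with
$$\widehat a=s^2N/n,\qquad a_p=\nu_p,\qquad D_p=\operatorname{diag}\nu_p,\qquad \rho=s^2/n.$$
The covariance hypothesis holds because $\operatorname{Cov}N\preceq\operatorname{diag}\mathbb EN$. A sum of independent Bernoulli variables with variance $v$ has fourth central moment at most $3v^2+v$. Here $v=O(1/\rho)$, which gives the fourth moment hypothesis. Since $K_p=K_\nu(p)$,
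$$\limsup_n\frac n{\sigma^2}\mathsf{Err}^\star_n\le(1+\eta)\max_p\mathsf V(p,K_\nu(p)).$$
Take the infimum over $\nu$ and $\eta$.

**Lower bound.** Fix $\eta>0$, take $\tau$ from Lemma 3.6, and let $n$ be large. Let $(\mathcal R,\mathcal A)$ be any private protocol. Put $w=(d\mathcal R_x/d\mathcal R_u)_x$, which takes values in $k\mathcal P$. Then
$$\mathcal I_{\mathcal R}(p^\tau)[h]=\int\frac{\langle w,h\rangle^2}{\langle w,p^\tau\rangle}\,d\mathcal R_u .$$
The integrand is uniformly continuous in $w\in k\mathcal P$, $p\in\mathcal P$ and $\|h\|\le1$.

Partition $k\mathcal P$ into finitely many small cells, and discard those of probability zero. Let $\bar{\mathcal R}$ report only the cell of $w$. This replaces $w$ by its cell averages. A fine enough partition therefore gives
$$\sigma^2\|\mathcal I_{\mathcal R}(p^\tau)-\mathcal I_{\bar{\mathcal R}}(p^\tau)\|\le\eta\quad\text{for all }p.$$
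The shuffle of $\bar{\mathcal R}$ is private by post-processing.

Set $\nu'_x=\sigma^2(1-k\tau)^{-2}\bar{\mathcal R}_{e_x^\tau}$. Its entries are positive, and $K_{\nu'}(p)=\sigma^2\mathcal I_{\bar{\mathcal R}}(p^\tau)$. By Lemma 3.5 and (F2), the matrix $\nu=(\nu'\oplus2\eta\nu^0)/(1+9\eta)$ is admissible, and
$$(1+9\eta)K_\nu(p)\succeq\sigma^2\mathcal I_{\mathcal R}(p^\tau)+\eta\,\mathrm{Id}.$$
Lemma 3.6 now gives
$$\mathsf V_{\rm sh}\le(1+9\eta)\Big(\frac n{\sigma^2}\mathsf{Err}_n(\mathcal R,\mathcal A)+\eta\Big).$$
Take the infimum over protocols, let $n\to\infty$, and then let $\eta\to0$. ∎

### A.6 Proposition 3.8

The chain of inequalities follows from (F1), (F3) and $\mathcal C\subseteq\mathcal E$.

**Gaussian calibration.** Fix $\Delta=\max_{x\simeq y}\|\phi(x)-\phi(y)\|>0$. Put $\mu=\Delta/(\sigma\sqrt n)$ and $a=\varepsilon/\mu=\sqrt{2L}/\Delta$. With $\varphi$ the standard normal density, the least valid $\delta$ is
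$$e^\varepsilon\int_0^\infty(e^{\mu t}-1)\,\varphi(a+\mu/2+t)\,dt\sim\frac{\varepsilon\varphi(a)}{a^3}=\varepsilon e^{-(1+o(1))L/\Delta^2}.$$
So every fixed $\Delta<1$ is private for large $n$. By monotonicity in $\Delta$, privacy forces $\Delta\le1+o(1)$.

**Lower bounds.** In each class we find a form $K_n$, independent of $p$, such that
$$\sigma^2\mathcal I_{\mathcal R}(p)\preceq(1+o(1))K_n+o(1)\,\mathrm{Id}\tag{3}$$
uniformly over the class and over $p$.

An additive Gaussian mechanism has the law of the average of messages drawn from $\mathcal R_x=\mathcal N(\phi(x),\sigma^2\mathrm{Id})$. For this randomizer,
$$\mathcal I_{\mathcal R}(e_z)[h]=\sum_{x,y}h_xh_y\,e^{\langle\phi(x)-\phi(z),\,\phi(y)-\phi(z)\rangle/\sigma^2}=\frac{\|\sum_xh_x\phi(x)\|^2}{\sigma^2}+O(\sigma^{-4})\|h\|^2 .$$
Convexity in $p$ gives (3) with $K_n\in\mathcal E$.

For a blanket-calibrated randomizer, take $K_n[h]=\sigma^2\int\mathcal R_h^2/\min_z\mathcal R_z$, which lies in $\mathcal E$.

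For an LDP-calibrated randomizer, $w_x=d\mathcal R_x/d\mathcal R_u$ lies in $[e^{-k/\sigma},e^{k/\sigma}]$. Also $\sigma|w_x-w_y|\le1+o(1)$ for $x\simeq y$. The integral formula in A.5, which holds here at every $p$, gives (3) with $K_n\in\mathcal C$.

For large $n$, (3) implies
$$\sigma^2\mathcal I_{\mathcal R}(p^\tau)+\eta\,\mathrm{Id}\preceq(1+\eta)K_n+8\eta\cdot\mathrm{Id}/4.$$
The right side lies in $(1+9\eta)\mathcal E$ or $(1+9\eta)\mathcal C$, as appropriate. Lemma 3.6 gives all three lower bounds.

**Upper bounds.** Let $0\prec K\in\mathcal E$. For the Gaussian class, use $\phi(x)=(1-\eta)K^{1/2}(e_x-u)$ and Lemma 4.1. For the blanket class, use Algorithm 1 with the matrices of (F3). Entries within a column have ratio $1+O(t)$, so $\chi_{\rm lo}\ge\sigma$ for small $t$ and large $n$.

For the LDP class, write $0\prec K=\sum_j\lambda_jf_jf_j^\top$ as a finite convex combination. Here $f_j\in\mathbb H$ and $|f_j(x)-f_j(y)|\le1$ for $x\simeq y$. With $s^2=(1+\eta)\sigma^2$, send $(j,b)$, for $b=\pm1$, with probability $\lambda_j(1+bf_j(x)/s)/2$. For large $n$ this is LDP-calibrated, and it is private by Lemma 3.7.

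The vector $sbf_j$ has norm $O(s)$, mean $K(e_x-u)$ and second moment $s^2K$. Apply Lemma 4.1 to its average, with $B=D_p=K$ and $\rho=s^2/n$. ∎

### A.7 Corollary 3.4

The lower bound follows by restricting a protocol to $S$.

For the upper bound, translate so that $0$ is in the relative interior of $\operatorname{conv}\mathcal X$, with $\perp=0$ in the zero-out case. Given $\theta\in(0,1/2)$, a fine enough finite net $S$ satisfies $(1-\theta)\mathcal X\subseteq\operatorname{conv}S$. Each user rounds $x$ to a random point of $S$ with mean $(1-\theta)x$, leaving $\perp$ fixed. Neighboring datasets can be coupled to remain neighbors or become equal, so this preserves privacy.

Let $M$ be the mean statistic on $S$, and estimate $\widetilde T=F(M/(1-\theta))$. Its mean squared distance from $T$ is $O(1/n)$, which is negligible. Moreover,
$$\widetilde T'_p=(T|_S)'_p+E_pM',\qquad\|E_p\|\le\omega(\theta),$$
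where $\omega(\theta)\to0$ as $\theta\to0$, independently of $S$.

The features $x/\operatorname{diam}\mathcal X$ give $\mathsf V_{\rm sh}(M)\le\mathsf V_{\rm G}(M)\le m(\operatorname{diam}\mathcal X)^2$. Mix nearly optimal fields for $T|_S$ and $M$ with weights $1-\eta$ and $\eta$. The triangle inequality yields
$$\sqrt{\mathsf V_{\rm sh}(\widetilde T)}\le\sqrt{\mathsf V_{\rm sh}(T|_S)/(1-\eta)}+\omega(\theta)\operatorname{diam}\mathcal X\sqrt{m/\eta}.$$
Let $\theta\to0$ and then $\eta\to0$.

For the ball, the features $\phi(x)=x$ give a value of at most $d$. If $S$ contains $0$ and the standard basis, each coordinate has sensitivity at least one. It then contributes at least one to $\mathsf V(p,K)$ for every $K\in\mathcal E$. ∎

### A.8 Theorem 3.9

**Step 1: The bound in terms of $r$.** Let $\nu$ be admissible, with $V=\max_p\mathsf V(p,K_\nu(p))$. Put $K=K_\nu(u)\in\mathcal E$. Fix $q\in\mathcal P$, and set $p_t=(1-t^2)q+t^2u$ for $|t|\le1$.

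Since $\nu_{p_t}\ge t^2\nu_u$, we have $t^2K_\nu(p_t)\preceq K$. Hence $t^2\mathsf V(p_t,K)\le V$. So $P(t)=t\,T'_{p_t}K^{-1/2}$ is a matrix polynomial of degree at most $2r-1$, with Frobenius norm at most $\sqrt V$ on $[-1,1]$.

Bernstein's inequality states that a real polynomial $f$ of degree at most $N$ satisfies $|f'(0)|\le N\max_{[-1,1]}|f|$. Applying it to linear functionals of $P$ gives
$$\mathsf V(q,K)=\|P'(0)\|_F^2\le(2r-1)^2V .$$
Since $K$ does not depend on $q$, this proves $\mathsf V_{\rm G}\le(2r-1)^2\mathsf V_{\rm sh}$.

**Step 2: The bound in terms of $k$.** This is the John ellipsoid argument. Let $K_0$ maximize $\log\det$ on $\mathcal E$. First-order optimality gives $\operatorname{tr}(K_0^{-1}K)\le k-1$ for all $K\in\mathcal E$, so $K\preceq(k-1)K_0$. Hence $\mathsf V_{\rm G}\le(k-1)\mathsf V_{\rm cur}\le(k-1)\mathsf V_{\rm sh}$.

**Step 3: A statistic with a large gap.** The zero-out set $\mathcal E$ contains the replace-one set and is contained in four times it. So it suffices to treat replace-one adjacency. Linear statistics cover $r\le2$. Assume $r\ge3$, and put $m=r-2\ge r/3$.

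Identify $\mathcal X$ with $\{0,\dots,k-1\}$, and let $H_{zx}=\cos(2\pi zx/k)+\sin(2\pi zx/k)$. This is the Hartley matrix, which satisfies $H^\top H=k\,\mathrm{Id}$. Put $g_z(x)=(H_{zx}-H_{zz})/3$. Then
$$|g_z|\le1,\qquad g_z(z)=0,\qquad\sum_z\langle g_z,h\rangle^2=\frac k9\|h\|^2\quad(h\in\mathbb H).$$

Let $C_m$ be the Chebyshev polynomial of degree $m$. Define a polynomial $F$ of degree $m-1$ by
$$sF(s)=\frac{1-C_m(1-2s)}{2m^2}.$$
Thus $F(\sin^2\theta)=\sin^2(m\theta)/(m\sin\theta)^2$ and $F(0)=1$. On $[0,1]$ we have $0\le F\le1$ and $sF\le m^{-2}$. Since $|C_m'|\le m^2$ on $[-1,1]$, we also have $|sF'|=|(sF)'-F|\le2$.

Put $Q(s)=(1-s)^2F(s)$, so that $|sQ'(s)|\le2(1-s)$ on $[0,1]$. Define
$$T(p)=\sum_z\langle g_z,p\rangle\,Q(s_z),\qquad s_z=1-p_z .$$
This polynomial has degree at most $r$. Since $Q(0)=1$, $Q(1)=Q'(1)=0$ and $g_z(z)=0$, we have $T'_{e_z}=g_z$.

**Step 4: Its Gaussian risk.** Every $K\in\mathcal E$ satisfies
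$$\operatorname{tr}K=\sum_xK[e_x-u]=\frac1{2k}\sum_{x,y}K[e_x-e_y]\le\frac{k-1}2.\tag{4}$$
Hence $\operatorname{tr}K^{-1}\ge(k-1)^2/\operatorname{tr}K\ge2(k-1)$. The average of $\mathsf V(e_z,K)$ over $z$ is $\frac19\operatorname{tr}K^{-1}$. Therefore $\mathsf V_{\rm G}\ge k/9$.

**Step 5: Its shuffled risk.** Take one column for each $z$, with
$$\nu_z(z)=k^{-2},\qquad \nu_x(z)=\frac{2+g_z(x)}k\quad(x\ne z).$$
Entries differ by at most $3/k$. In $K_\nu(e_z)[e_x-e_y]$, column $z$ therefore contributes at most $9$. The other columns together also contribute at most $9$. By (F2), $(\nu\oplus\nu^0)/22$ is admissible.

Direct calculation gives
$$k\nu_h(z)=\langle g_z,h\rangle-(2-1/k)h_z,\qquad k^2\nu_p(z)\le1+3ks_z .$$
Consequently,
$$T'_ph=\sum_zQ(s_z)\,k\nu_h(z)+\sum_zc_zh_z,\qquad c_z=(2-1/k)Q(s_z)-Q'(s_z)\langle g_z,p\rangle .$$
Since $|\langle g_z,p\rangle|\le s_z$ and $0\le Q(s_z)\le p_z^2$, we have $|c_z|\le4p_z$. Cauchy–Schwarz now gives
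$$(T'_ph)^2\le\Big(\sum_zQ(s_z)^2(1+3ks_z)+16\Big)\big(K_\nu(p)[h]+\|h\|^2\big).$$
The sum over $z$ is at most $\sum_zp_z^4(1+3k/m^2)\le1+3k/m^2$. Hence
$$\mathsf V_{\rm sh}\le22\,(17+3k/m^2).$$
Also $\mathsf V_{\rm sh}\ge\mathsf V_{\rm cur}>0$, because $T$ is not constant. We conclude that $\mathsf V_{\rm G}/\mathsf V_{\rm sh}\ge\min\{k,m^2\}/3960$. ∎

### A.9 Proposition 3.10

We follow the Gaussian rounding argument of [21]. Write $K\in\mathcal E$ as $K[h]=\|\sum_xh_x\phi(x)\|^2$, with $\phi(\perp)=0$ and $\|\phi(x)\|\le1$. For a standard Gaussian vector $Z$, let
$$f(x)=\|\phi(x)\|\operatorname{sign}\langle Z,\phi(x)\rangle .$$
Then $K'[h]=\mathbb E\langle f,h\rangle^2$ lies in $\mathcal C$, and $\mathbb E[f(x)Z]=\sqrt{2/\pi}\,\phi(x)$. Bessel's inequality gives $K'\succeq\frac2\pi K$, which proves the bound.

For optimality, let $\mu$ be a symmetric, finitely supported distribution on the unit sphere of $\mathbb R^d$. Let $\mathcal X$ be its support together with $\perp=0$, and let $T$ be the mean. Then $\mathsf V_{\rm G}\le d$.

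Put $h^j_x=\mu(x)x_j$, so that $h^j\in\mathbb H$ and $\sum_j(T'h^j)_j=1$. Cauchy–Schwarz gives $1\le\mathsf V(p,K)\sum_jK[h^j]$. For $K\in\mathcal C$,
$$\sum_jK[h^j]\le\sup_{|f|\le1}\|\mathbb E_\mu[f(x)x]\|^2=\sup_{\|v\|=1}\big(\mathbb E_\mu|\langle x,v\rangle|\big)^2 .$$
As $\mu$ approaches the uniform distribution, the right side tends to $(\mathbb E|x_1|)^2$. This is asymptotic to $2/(\pi d)$ as $d\to\infty$. ∎

### A.10 Theorem 4.2

Here $T'_ph=2\langle p,h\rangle$, so $\mathsf V_{\rm cur}=4$.

**Upper bound.** The matrix (1) has
$$K_\nu(p)[h]=\sum_j\frac{h_j^2}{4(1-\frac23p_j)}.$$
At a vertex, its value on $e_x-e_y$ is at most $\frac34+\frac14$, so it is admissible. Cauchy–Schwarz and Newton's identities give
$$\mathsf V(p,K_\nu(p))\le16\Big(\sum_jp_j^2-\frac23\sum_jp_j^3\Big)=16\Big(\frac13-2\sum_{i<j<l}p_ip_jp_l\Big)\le\frac{16}3 .$$

**Lower bound.** Let $\nu$ be admissible, with $V=\max_p\mathsf V(p,K_\nu(p))$. Let $X,Y$ be independent and uniform on $\mathcal X$, and put
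$$A=\mathbb E\,K_\nu(e_X)[e_X-u],\qquad B=\mathbb E\,K_\nu(e_X)[e_Y-u].$$
Since $\mathbb E(e_Y-u)=0$, cross terms vanish. Thus $A+B=\mathbb E\,K_\nu(e_X)[e_X-e_Y]\le\kappa$. Also $T'_{e_X}(e_X-u)=2\kappa$, so
$$4\kappa^2\le VA.\tag{5}$$

Next let $q=(e_X+e_Y)/2$, for which $\mathbb E\,T'_q(q-u)=\kappa$. Put $h_1=\frac14(e_X-u)+\frac34(e_Y-u)$, and define $h_2$ by exchanging $X$ and $Y$. Then $q-u=(h_1+h_2)/2$. Joint convexity gives
$$\mathbb E\,K_\nu(q)[q-u]\le\tfrac12\mathbb E\,K_\nu(e_X)[h_1]+\tfrac12\mathbb E\,K_\nu(e_Y)[h_2]=\frac{A+9B}{16}.$$
By Jensen's inequality, $16\kappa^2\le V(A+9B)$. Adding eight times (5) yields
$$48\kappa^2\le9V(A+B)\le9V\kappa,$$
so $V\ge16\kappa/3$.

**Constant fields.** Inequality (5) also holds for a constant field $K$. If $K\in\mathcal E$, then (4) gives $A\le\kappa/2$. If $K\in\mathcal C$, then $A$ is an average of variances of functions with range at most one, so $A\le1/4$. These give the lower bounds $8\kappa$ and $16\kappa^2$. The choices $K=\mathrm{Id}/2$ and $K=\mathrm{Id}/4$ give the upper bounds, since $\|p-u\|^2\le\kappa$. ∎

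### A.11 Lemma 4.3

Shift $g_z$ so that $g_z(z)=0$. Put $b_z=\max g_z$ and $a_z=-\min g_z$, and define
$$f_z^+=\frac{(g_z)_+}{\sqrt{b_zS_z}},\qquad f_z^-=\frac{(-g_z)_+}{\sqrt{a_zS_z}},\qquad K_z[h]=\langle f_z^+,h\rangle^2+\langle f_z^-,h\rangle^2,$$
with $0/0=0$. Then $K_z[e_x-e_y]\le(b_z+a_z)/S_z\le1$. Cauchy–Schwarz gives $\langle g_z,h\rangle^2\le S_z^2K_z[h]$.

Take two columns $(z,\pm)$ for each $z$, with
$$\nu^t_z(z,\pm)=t^2,\qquad \nu^t_x(z,\pm)=t\,f_z^\pm(x)+t^{3/2}\quad(x\ne z).$$
Consider $p=e_z$ and a unit vector $h$. Column $(z,\pm)$ contributes $(\langle f_z^\pm,h\rangle+O(\sqrt t))^2$ to the field. Each other column contributes $O(t^2)/t^{3/2}$. Thus $K_{\nu^t}(e_z)\to K_z$ as $t\to0$, for all $z$ at once.

Let $\theta=\eta/5$, and fix $t$ with $\|K_{\nu^t}(e_z)-K_z\|\le\theta/2$ for all $z$. By (F2), the matrix $\nu=(\nu^t\oplus\theta\nu^0)/(1+\eta)$ is admissible, and
$$(1+\eta)K_\nu(e_z)\succeq K_z+\tfrac\theta2\mathrm{Id}.$$
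By continuity, $(1+\eta)K_\nu(p)\succeq K_z$ near $e_z$. ∎

### A.12 Theorem 4.4

**Part 1.** One direction follows from $\mathsf V_{\rm cur}\le\mathsf V_{\rm sh}$. For the other, choose $V_1$ with $\mathsf V_{\rm cur}<V_1<\mathsf V_{\rm G}$. Lemma 4.3 with $g_z=T'_{e_z}$, together with continuity, gives an admissible $\nu$ and $\beta>0$ such that
$$\mathsf V(p,K_\nu(p))\le V_1\quad\text{on }U=\{p:\max_zp_z>1-\beta\}.$$

Since $T$ is quadratic, $T'_p=\sum_zp_zg_z$. For $0\prec K\in\mathcal E$, it follows that
$$\mathsf V(p,K)=\sum_zp_z\mathsf V(e_z,K)-\frac12\sum_{z,z'}p_zp_{z'}K^{-1}[g_z-g_{z'}].$$
By (4), $K^{-1}\succeq\frac2k\mathrm{Id}$. Outside $U$ we have $\sum_{z\ne z'}p_zp_{z'}\ge\beta$. As the $g_z$ are distinct, the subtracted term is then at least some $c>0$ independent of $K$ and $p$.

Fix $\theta\in(0,1)$ with $(\mathsf V_{\rm G}-c)/(1-\theta)<\mathsf V_{\rm G}$. Choose $K$ with $\max_p\mathsf V(p,K)\le\mathsf V_{\rm G}+\eta$, and consider the field $(1-\theta)K+\theta K_\nu(p)$.

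- On $U$, convexity bounds its risk by $(1-\theta)(\mathsf V_{\rm G}+\eta)+\theta V_1$.
- Outside $U$, monotonicity bounds its risk by $(\mathsf V_{\rm G}+\eta-c)/(1-\theta)$.

Both bounds are below $\mathsf V_{\rm G}$ for small $\eta$. By (F1) and (F3), this field is a uniform limit of admissible fields. Hence $\mathsf V_{\rm sh}<\mathsf V_{\rm G}$.

For the variance, rescale so that $\min\mathcal X=0$ and $\max\mathcal X=1$. The derivative at a distribution with mean $m$ is $x\mapsto(x-m)^2$. So the $g_z$ are distinct and $\mathsf V_{\rm cur}=1$.

Suppose that $\mathsf V_{\rm G}=1$. By compactness, some $K\in\mathcal E$ satisfies $K\succeq g_ig_i^\top$ for $i=0,1$. For $h=e_1-e_0$, we have $K[h]\le1=\langle g_i,h\rangle^2$. Hence $(K-g_ig_i^\top)h=0$, which gives $g_0=Kh=-g_1$ on $\mathbb H$. Then $x^2+(1-x)^2$ is constant on $\mathcal X$, which is impossible on three points.

**Part 2.** A vector with range $S$ has a projection onto $\mathbb H$ of squared norm at most $kS^2/4$. The choice $K=\mathrm{Id}/2$ therefore gives $\mathsf V_{\rm G}\le\frac k2\mathsf V_{\rm cur}$.

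Let $H$ be a Sylvester–Hadamard matrix, and put $g_z(x)=(H_{zx}-H_{zz})/2$. One $g_z$ is zero, and the other $k-1$ have range one. On $\mathbb H$ they satisfy $\sum_zg_zg_z^\top=\frac k4\mathrm{Id}$. Take $\nu$ and $\beta$ from Lemma 4.3 with parameter $\eta/2$. By compactness, $K_\nu(p)\succeq c\,\mathrm{Id}$ for all $p$ and some $c>0$.

Given $\theta>0$, choose a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ near $0$, vanishes on $[\beta,\infty)$, and satisfies $|s\psi'(s)|\le\theta$. A slowly decreasing function of $\log s$ will do. Set
$$T(p)=\sum_z\langle g_z,p\rangle\,\psi(1-p_z).$$
Then $T'_{e_z}=g_z$, so $\mathsf V_{\rm cur}\ge1$. Averaging over the $k-1$ nonzero rows and using (4) gives
$$\mathsf V_{\rm G}\ge\inf_{K\in\mathcal E}\frac{k\operatorname{tr}K^{-1}}{4(k-1)}\ge\frac k2 .$$

If no coordinate of $p$ exceeds $1-\beta$, then $T'_p=0$. Otherwise exactly one coordinate $z$ does. Since $|\langle g_z,p\rangle|\le1-p_z$, we then have $|T'_ph|\le|\langle g_z,h\rangle|+\theta|h_z|$. Thus
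$$\sqrt{\mathsf V(p,K_\nu(p))}\le\sqrt{1+\eta/2}+\theta/\sqrt c\quad\text{for all }p.$$
Taking $\theta$ small gives $\mathsf V_{\rm sh}\le1+\eta$. ∎

### A.13 Proposition 6.1

The totals are independent, with $N_j\sim\mathrm{Poisson}(\lambda_j)$ and $\lambda_j=n\nu_p(j)/s^2=\Theta(n^2)$. A neighboring dataset has means $\lambda_j(1+d_j)$. Here $d_j=\nu_h(j)/(n\nu_p(j))=O(1/n)$, with $h=e_x-e_y$ for some $x\simeq y$. By (F1),
$$m_n^2:=\sum_j\lambda_jd_j^2=\frac{K_\nu(p)[h]}{ns^2}\le\frac{\mu^2}{1+\eta}.$$
The log likelihood ratio of the two output laws is
$$\log\frac{dP'}{dP}=\sum_j(N_j-\lambda_j)\log(1+d_j)-\frac{m_n^2}2+O(1/n).$$

Take any sequence of neighboring pairs, and pass to a subsequence on which $m_n\to m<\mu$. By the central limit theorem, this variable converges under $P$ to $\mathcal N(-m^2/2,m^2)$. The quantity $\mathbb E_P(1-e^\varepsilon\,dP'/dP)_+$ is the expectation of a bounded continuous function of it. It therefore converges to the corresponding value for a Gaussian shift of size $m$, which is less than $\delta$. This proves privacy for all large $n$.

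The error bound is Lemma 4.1, with $\widehat a=s^2N/n$, $D_p=\operatorname{diag}\nu_p$ and $\rho=s^2/n$. ∎
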